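# A Short Convergence Proof for Privacy-Preserving Average Consensus on Strongly Connected Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Push-sum lets the nodes of a directed network compute the average of their initial values. Gao and Wang made it privacy-preserving by using arbitrary real coupling weights in finitely many initial iterations. They proved that, on a strongly connected graph with $N\ge2$ nodes and later weights above $\varepsilon$, the estimates converge to the exact average at rate $(1-\varepsilon^{N-1})^{1/(N-1)}$. Their proof needs an ergodic theorem for matrix products and a uniform lower bound on the denominators of the estimates. In this paper, we prove the same theorem by one application of the triangle inequality, using neither ingredient. The argument also gives a smaller constant and allows $N-1$ to be replaced by the diameter. Furthermore, we give short proofs of the accompanying privacy theorems for honest-but-curious nodes.

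## I. Introduction

Computing an average by local communication is a basic task in distributed networks. On directed graphs, the standard method is push-sum [2], [3], in which each node updates a numerator and a denominator and uses their quotient as its estimate. The first push-sum messages disclose the initial values. To prevent this, Gao and Wang [1] begin with a phase in which only the numerators are mixed, with arbitrary real weights. Their main theorem [1, Theorem 1] says that on a strongly connected graph the estimates still converge to the exact average, at an explicit geometric rate.

Several ways of proving such a theorem are known. One approximates long products of the coupling matrices by rank-one matrices and then expands the quotient. This is done in [1], which quotes the approximation from [4], and later in [5], [6]. Another rewrites the estimates as a row-stochastic iteration, contracts their spread, and then identifies the limit [7], [8]. However, both approaches need a separate lemma keeping the denominators away from zero. Hopf's inequality for positive matrices [9], [10] avoids that lemma, but the work then lies in proving the inequality. Exact rates are also available through Oseledec's theorem [11], but for stationary ergodic weights, which [1] does not assume.

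In this paper, we show directly that the largest error of the estimates contracts. We use Doeblin's classical device of subtracting a constant from a positive matrix that acts on a vector of sum zero (see [12, Ch. 2]). Our observation is that, if this is done row by row and each node's error is measured against its own denominator, the denominator cancels. All that remains is to bound it from *above*, which conservation of mass does for free. No outside result is used in any of our proofs.

## II. Preliminaries

This section fixes the notation and recalls the algorithm of [1].

### A. Graph Theory

Let $\mathcal G$ be a directed graph on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Node $i$ receives from the nodes in $\mathcal N_i^{in}$ and sends to those in $\mathcal N_i^{out}$. Neither set contains $i$. We call a pair $(i,j)$ *admissible* if $j\in\mathcal N_i^{in}\cup\{i\}$.

The graph is *strongly connected* if every node can reach every other along a directed path. Its *diameter*, the largest length of a shortest such path, is then at most $N-1$.

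### B. The Privacy-Preserving Push-Sum Algorithm

Node $i$ holds a value $x_i^0\in\mathbb R$, and the goal is to compute $\alpha=\frac1N\sum_i x_i^0$.

---

**Algorithm 1** (Gao and Wang [1])

1. An integer $K\ge0$ and a number $\varepsilon\in(0,1)$ are public. Initially, $s_i(0)=x_i^0$ and $w_i(0)=1$.
2. At iteration $k$, node $j$ draws column $j$ of a matrix $\mathbf P(k)=[p_{ij}(k)]$. Every column sums to $1$, and entries at inadmissible pairs are $0$.
   - a) For $k\le K$, the admissible entries may be any real numbers. Node $j$ passes $p_{ij}(k)s_j(k)$ to node $i$ and keeps all of $w_j(k)$, so that
   $$\mathbf s(k+1)=\mathbf P(k)\mathbf s(k),\qquad \mathbf w(k+1)=\mathbf w(k).$$
   - b) For $k\ge K+1$, the admissible entries lie in $(\varepsilon,1)$. Node $j$ passes both $p_{ij}(k)s_j(k)$ and $p_{ij}(k)w_j(k)$ to node $i$, so that
   $$\mathbf s(k+1)=\mathbf P(k)\mathbf s(k),\qquad \mathbf w(k+1)=\mathbf P(k)\mathbf w(k).$$
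3. The estimate of node $i$ is $\pi_i(k)=s_i(k)/w_i(k)$.

---

Since the columns sum to $1$ and each node keeps a positive part of its denominator, we have for all $k$
$$
\sum_j s_j(k)=N\alpha,\qquad \sum_j w_j(k)=N,\qquad 0<w_i(k)\le N. \tag{1}
$$
All results below hold for every realization of the weights.

## III. Performance Analysis

In this section, we first prove the convergence theorem and then turn to privacy.

### A. Convergence Analysis

Write $\|\cdot\|$ for the Euclidean norm, and let
$$E(k)=\max_i|\pi_i(k)-\alpha|.$$
The case $d=N-1$ of the following theorem gives [1, Theorem 1].

**Theorem 1.** *Let $\mathcal G$ be strongly connected, let $d$ be an integer at least its diameter, and put $\gamma=(1-\varepsilon^d)^{1/d}\in(0,1)$. Under Algorithm 1,*
$$
E(k+d)\le(1-\varepsilon^d)\,E(k)\qquad\text{for all } k\ge K+1. \tag{2}
$$
*Consequently, there is a constant $C>0$ with $\|\boldsymbol\pi(k)-\alpha\mathbf 1\|\le C\gamma^k$ for all $k\ge0$.*

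*Proof:* Fix $k\ge K+1$. Put $\delta=\varepsilon^d$ and $[b_{ij}]=\mathbf P(k+d-1)\cdots\mathbf P(k)$. The entry $b_{ij}$ is a sum of nonnegative products of $d$ weights, one of which follows a shortest path from $j$ to $i$ and then stays at $i$. Hence $b_{ij}\ge\delta$.

The numbers $z_j=s_j(k)-\alpha w_j(k)$ satisfy $|z_j|\le E(k)w_j(k)$, and they sum to zero by (1). So for every $i$,
$$
\begin{aligned}
|s_i(k+d)-\alpha w_i(k+d)|
&=\Big|\sum_j(b_{ij}-\delta)\,z_j\Big|\\
&\le E(k)\sum_j(b_{ij}-\delta)\,w_j(k)\\
&=E(k)\,\big(w_i(k+d)-\delta N\big).
\end{aligned} \tag{3}
$$
Dividing by $w_i(k+d)$, which lies in $(0,N]$, gives (2).

By (2), $\gamma^{-k}E(k)$ does not increase when $k\ge K+1$ is replaced by $k+d$, so it is bounded by its maximum over $k\le K+d$. Since $\|\boldsymbol\pi(k)-\alpha\mathbf 1\|\le\sqrt N\,E(k)$, the theorem follows. ∎

**Remark 1.** The constant can be made explicit. Applying (3) to the single matrix $\mathbf P(k)$ with $\delta=0$ gives $E(k+1)\le E(k)$ for $k\ge K+1$, a known monotonicity property (cf. [11, Lemma 18]). Also $\varepsilon<1/2$, because every column has at least two admissible entries. Thus, for $k\ge K+1$,
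$$
\|\boldsymbol\pi(k)-\alpha\mathbf 1\|
\le\sqrt N\,(1-\varepsilon^d)^{\lfloor (k-K-1)/d\rfloor}E(K+1)
\le 2\sqrt N\,E(K+1)\,\gamma^{k-K-1}. \tag{4}
$$
So, as in [1], $C$ can be chosen independently of the weights drawn after iteration $K$. Moreover, $E(K+1)=\max_i|s_i(K+1)-\alpha|\le\|\mathbf s(K+1)\|_1$. For $d=N-1$, the bound (4) is therefore smaller than [1, Eq. (19)] by a factor of at least $2\varepsilon^{-(2N-1)}$.

### B. Privacy-Preserving Performance Analysis

This subsection is independent of the proof above and recovers the remaining theorems of [1]. Let $\mathcal A$ be a set of *honest-but-curious* nodes, which run the algorithm correctly and pool what they see. Their *view* consists of their own states and weights, everything they send or receive, and the public description of the algorithm. The last item includes the fact that $\mathbf w(k)=\mathbf 1$ for $k\le K+1$.

**Definition 1.** Fix an execution and a node $i\notin\mathcal A$. A number $y$ is *compatible* if some execution in which node $i$ starts with $y$ gives $\mathcal A$ the same view. The privacy of node $i$ is *preserved* if the compatible numbers are unbounded above and below.

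This is the requirement of [1] that the adversaries can find no range for $x_i^0$. It concerns which values are possible, not how probable they are.

The next proof uses the perturbation of [1]. Writing it in terms of the *shares* $f_{mn}(k)=p_{mn}(k)s_n(k)$ reduces the two cases treated there to a change of two matrix entries.

**Theorem 2** ([1, Theorem 4]). *Let $\mathcal G$ be strongly connected, and let $i\notin\mathcal A$ have an in-neighbor or out-neighbor $l\notin\mathcal A$. Under Algorithm 1, every $y\notin\{0,\,x_i^0+x_l^0\}$ is compatible. In particular, the privacy of node $i$ is preserved.*

*Proof:* The matrix $[f_{mn}(0)]$ has column sums $x_n^0$ and row sums $s_m(1)$. Let $r\in\{i,l\}$ be the receiving end of an edge between $i$ and $l$, so that $(r,i)$ and $(r,l)$ are both admissible. Add $y-x_i^0$ to $f_{ri}(0)$ and subtract it from $f_{rl}(0)$.

Columns $i$ and $l$ now have the nonzero sums $y$ and $x_i^0+x_l^0-y$. Take these sums as the initial values of $i$ and $l$, and take the columns divided by their sums as the weights of these nodes at iteration $0$. Keep all other initial values and weights.

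This is a valid execution. The row sums have not changed, so it agrees with the original one from iteration $1$ onward. The two altered shares are neither sent nor received by $\mathcal A$, so the view is the same. ∎

The condition on the neighbors is also necessary.

**Theorem 3** ([1, Theorem 5]). *Let $\mathcal G$ be strongly connected, and let $i\notin\mathcal A$ satisfy $\mathcal N_i^{in}\cup\mathcal N_i^{out}\subseteq\mathcal A$. Under Algorithm 1, the view of $\mathcal A$ determines $x_i^0$.*

*Proof:* Since $w_i(K+1)=1$, an out-neighbor $m$ of $i$ receives $p_{mi}(K+1)s_i(K+1)$ and $p_{mi}(K+1)>0$ at iteration $K+1$. Their quotient is $s_i(K+1)$. Each change of $s_i$ equals the shares received minus the shares sent, so
$$
x_i^0=s_i(K+1)-\sum_{k=0}^{K}\Big(\sum_{n\in\mathcal N_i^{in}}f_{in}(k)-\sum_{n\in\mathcal N_i^{out}}f_{ni}(k)\Big).
$$
Every share on the right belongs to the view. ∎

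**Remark 2.** Taking $\mathcal A=\{j\}$ with $j\ne i$ gives [1, Theorems 2 and 3], which concern adversaries acting alone. A node with two distinct neighbors keeps its privacy against each of them. A node with only one neighbor reveals its value to that neighbor.

**Remark 3.** The proofs in [1] assert compatibility for every $y$, but their formulas divide by zero at the two values excluded in Theorem 2. Cheng et al. [13] exclude the same values for a related algorithm. The exclusion does not affect privacy, and it cannot be avoided in general. Indeed, suppose that $\mathcal A=\mathcal V\setminus\{i,l\}$ receives nonzero shares from both $i$ and $l$ at iteration $0$. Then $\mathcal A$ knows that both initial values are nonzero, and it learns their sum from the limit $\alpha$.

## IV. Extension to Time-Varying Graphs

The proof of Theorem 1 uses the graph only to obtain $b_{ij}\ge\delta$, so the graph may change with $k$. Admissibility then refers to the current graph, and we require the admissible weights to be at least $\varepsilon$ for $k\ge K+1$.

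**Corollary 1.** *If the union of the graphs over any $T$ consecutive iterations is strongly connected, then the conclusions of Theorem 1 hold with $d=T(N-1)$.*

*Proof:* Start at node $j$ at iteration $k$ and take one admissible step per iteration. The set of reachable nodes never shrinks, since staying put is admissible. Until it equals $\mathcal V$, it gains a node in every $T$ iterations, since some edge leaves it during that time. Thus every node is reachable in $d$ steps, and $b_{ij}\ge\varepsilon^d$. The rest of the proof is unchanged. ∎

This is the rate obtained in [5] for a variant of Algorithm 1.

## V. Comparison with Existing Proofs

The path bound $b_{ij}\ge\delta$ is standard (see, e.g., [8, Lemma 1]) and underlies every approach below. The table lists what each approach needs beyond this bound and conservation of mass.

| Approach | Contraction step | Lower bound on $w_i$ | Further steps |
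|---|---|---|---|
| Rank-one approximation [1], [5], [6] | Ergodic theorem for matrix products | Needed | Expand and estimate the quotient |
| Row-stochastic reduction [7], [8] | Contraction theorem for the spread | Needed | Rescale the matrices, bound their entries, identify the limit |
| Hopf's inequality [9], [10] | Birkhoff–Hopf theorem | Not needed | Pass from the spread to the error |
| Doeblin's argument [12] applied to $\mathbf s-\alpha\mathbf w$ | Subtraction of $\delta$, in the $\ell^1$ norm | Needed | Pass from the numerators to the quotients |
| This paper | Subtraction of $\delta$, in (3) | Not needed | None |

Avoiding the lower bound also avoids a loss. The reduction in [8] uses the path bound twice, once for the matrix and once for the denominators. For blocks of equal length it yields the factor $1-N\delta^2$, which is weaker than the factor $1-\delta$ that Theorem 1 requires.

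We do not claim that $1-\delta$ is optimal. With their additional ingredients, the third and fourth approaches give the smaller asymptotic factors $(1-\delta)/(1+\delta)$ and $1-N\delta$, respectively.

## VI. Conclusions

We proved the convergence theorem of Gao and Wang, with its original hypotheses and rate, from conservation of mass, the path bound, and the single estimate (3). The proof needs no theory of matrix products and no uniform lower bound on the denominators. Their privacy theorems follow from changing two shares and from balancing the shares at one node.

## References

[1] H. Gao and Y. Wang, "Dynamics based privacy protection for average consensus on directed graphs," arXiv:1812.02255, 2018.

[2] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE FOCS*, 2003.

[3] F. Bénézit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, "Weighted gossip: Distributed averaging using non-doubly stochastic matrices," in *Proc. IEEE ISIT*, 2010.

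[4] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] H. Gao and Y. Wang, "Algorithm-level confidentiality for average consensus on time-varying directed graphs," *IEEE Trans. Netw. Sci. Eng.*, 2022; arXiv:2201.00293.

[6] Y. Lin and J. Liu, "Subgradient-push is of the optimal convergence rate," arXiv:2203.16623, 2022.

[7] A. Nedić, A. Olshevsky, and M. G. Rabbat, "Network topology and communication-computation tradeoffs in decentralized optimization," *Proc. IEEE*, vol. 106, 2018; arXiv:1709.08765.

[8] A. Olshevsky, I. Ch. Paschalidis, and A. Spiridonoff, "Fully asynchronous push-sum with growing intercommunication intervals," arXiv:1802.08634, 2018.

[9] E. Hopf, "An inequality for positive linear integral operators," *J. Math. Mech.*, vol. 12, pp. 683–692, 1963.

[10] S. P. Eveson and R. D. Nussbaum, "An elementary proof of the Birkhoff–Hopf theorem," *Math. Proc. Cambridge Philos. Soc.*, vol. 117, 1995.

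[11] B. Gerencsér and L. Gerencsér, "Tight bounds on the convergence rate of generalized ratio consensus algorithms," arXiv:1901.11374, 2019.

[12] D. W. Stroock, *An Introduction to Markov Processes*. Springer, 2005.

[13] H. Cheng, M. Xie, X. Yang, Q. Lü, and H. Li, "Dynamics-based algorithm-level privacy preservation for push-sum average consensus," arXiv:2304.08018, 2023.
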